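# A Short Proof of $(\epsilon,u)$-Adaptive Regret Bounds for Heavy-Tailed Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

In a heavy-tailed bandit, the rewards are only assumed to have a moment of order $1+\epsilon$ bounded by $u$. The main theorem of Genalti, Marsigli, Gatti and Metelli (2024) states that, under a sign condition on the optimal arm, a learner who knows neither parameter can pay $O((u/\Delta)^{1/\epsilon}\log T)$ regret for an arm with gap $\Delta$. We give a one-page proof of this guarantee, with smaller constants and no forced-exploration term. It uses a simpler index, which minimizes over all truncation scales instead of estimating one. The only tail bound needed is Markov's inequality, applied to the optimal arm. We also treat the original algorithm, `AdaR-UCB`. A two-armed example shows that its printed instance-dependent constant is incorrect. A short argument proves the corrected bound, as well as the worst-case bound as printed.

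## 1. Introduction

We consider a stochastic *multi-armed bandit* with reward distributions $\boldsymbol\nu=(\nu_1,\dots,\nu_K)$ and means $\mu_1,\dots,\mu_K$. Arm $1$ is optimal, and $\Delta_i:=\mu_1-\mu_i$. In round $t$, the learner picks an arm $I_t$ and then observes $X_t\sim\nu_{I_t}$. If $N_i(t)$ counts the pulls of arm $i$ in the first $t$ rounds, the *regret* is
$$R_T:=\sum_{i:\Delta_i>0}\Delta_i\,\mathbb E[N_i(T)].$$

For $\epsilon\in(0,1]$ and $u<\infty$, the *heavy-tailed* class $\mathcal P_{\rm HT}(\epsilon,u)$ of Bubeck et al. (2013) consists of the distributions with $\mathbb E|X|^{1+\epsilon}\le u$. An algorithm is *$(\epsilon,u)$-adaptive* if it uses neither parameter, and *anytime* if it does not use $T$. Adaptive algorithms need an extra condition to reach the known-parameter rates. The following one goes back to Huang et al. (2022).

**Assumption 1 (Truncated Non-Positivity).** *For $X\sim\nu_1$,*
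$$\mathbb E\big[X\mathbf 1_{\{|X|>M\}}\big]\le0\qquad\text{for all }M\ge0.\tag{1}$$

Taking $M=0$ gives $\mu_1\le0$, a fact we use throughout.

Let $q_i:=\mathbb P_{\nu_i}(X\ne0)$. The main theorem of Genalti et al. (2024, Section 5.2) concerns their anytime adaptive algorithm `AdaR-UCB`. It asserts that, for $\boldsymbol\nu\in\mathcal P_{\rm HT}(\epsilon,u)^K$ satisfying Assumption 1 and $T\ge2$,
$$R_T\le\sum_{i:\Delta_i>0}\left[\left(120\Big(\frac u{\Delta_i}\Big)^{1/\epsilon}+\frac{24\Delta_i}{q_i}\right)\log\frac T2+20\Delta_i\right].\tag{2}$$
Its worst-case companion is
$$R_T\le46\Big(K\log\frac T2\Big)^{\frac\epsilon{1+\epsilon}}(uT)^{\frac1{1+\epsilon}}+\sum_{i:\Delta_i>0}\left[\frac{24\Delta_i}{q_i}\log\frac T2+20\Delta_i\right].\tag{3}$$

The original proof locates a random trimming threshold through inequalities for self-bounding functions. It then combines Bernstein's inequality, the empirical Bernstein inequality, concentration of the sample variance, and a count of forced pulls. This suggests two questions.

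**Research Question 1.** *Can an anytime adaptive algorithm be shown to satisfy (2) without locating a random threshold?*

**Research Question 2.** *How much of this machinery does `AdaR-UCB` itself require?*

**Original Contributions.** The theorem needs a correction, and we prove it under both natural ones: keeping the inequality, or keeping the algorithm.

- In Section 3, we show that `AdaR-UCB` violates (2), because the constant $120$ is too small (Proposition 1). The literal statement therefore cannot be proved.
- In Section 4, we introduce an upper confidence bound that holds at all truncation scales simultaneously (Lemma 2), and we bound its bias at one scale (Lemma 3). We also give a short analysis of the `AdaR-UCB` index (Lemma 4).
- In Section 5, we answer both questions. The new index satisfies (2) **with its printed constants, under the same assumptions**, and in fact a stronger bound (Theorem 5). `AdaR-UCB` satisfies (2) with $108\cdot18^{1/\epsilon}$ in place of $120$ (Theorem 6). Both algorithms satisfy (3) (Corollary 7).

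Section 2 reviews earlier results, and Appendix A credits the techniques. The proofs are in Appendix B. The whole proof of (2) is Appendix B.1, which uses nothing about `AdaR-UCB`.

## 2. Related Works

Bubeck et al. (2013) obtained the rate $(u/\Delta_i)^{1/\epsilon}\log T$ for known $(\epsilon,u)$. Under Assumption 1, Huang et al. (2022) reached the worst-case rate adaptively, and Genalti et al. (2024) addressed the instance-dependent rate. Table 1 compares the adaptive analyses of the latter rate.

| Algorithm | Leading coefficient of $\log T$, per arm | Ingredients of the proof |
|---|---|---|
| `AdaR-UCB` (Genalti et al., 2024) | $120(20u/\Delta_i)^{1/\epsilon}$, after the correction in Section 3 | Four concentration inequalities; count of forced pulls |
| `uniINF` (Chen et al., 2025) | $O\big((u/\Delta_{\min})^{1/\epsilon}\log(u/\Delta_{\min})\big)$ | Log-barrier regularization; adaptive learning rates; skipping and clipping |
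| Raw `VT-UCB` (Do and Nguyen, 2026) | $O\big((Cu/\Delta_i)^{1/\epsilon}\big)$ | Quantile bracketing; binomial and Bernstein bounds |
| `AdaR-UCB` (**Theorem 6**) | $108(18u/\Delta_i)^{1/\epsilon}$ | One elementary Chernoff bound; empirical Bernstein |
| `Shrink-UCB` (**Theorem 5**) | $32(u/\Delta_i)^{1/\epsilon}$ | Markov's inequality; Wald's identity |

*Table 1: Adaptive guarantees under Assumption 1. Here $\Delta_{\min}$ is the smallest positive gap and $C$ is a numerical constant.*

The closest later work is Do and Nguyen (2026). Their visibility conditions cover more distributions than Assumption 1. Their proof still brackets an empirical threshold and establishes concentration for the suboptimal arms, and their algorithm becomes anytime through restarts. Chen et al. (2025) also handle adversarial rewards, but their stochastic bound does not imply (2).

Other work changes the assumption. Tamás et al. (2024) consider symmetric rewards, and Genalti and Metelli (2026) determine the price of adaptation without any extra condition.

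## 3. A Negative Result about the Printed Constant

We first recall `AdaR-UCB`. Take two independent samples $X_1,\dots,X_n$ and $X'_1,\dots,X'_n$ from one arm, and a level $L>0$. A bar denotes an average over $j=1,\dots,n$. Set
$$p:=L/n,\qquad c:=(1+\sqrt2)^2\in(5,6),\qquad g_M(x):=\min\{x^2/M^2,1\}.$$
If more than $cL$ of the $X'_j$ are nonzero, the equation $\overline{g_M(X')}=cp$ has a unique positive root $\widehat M$. In that case, let $Y_j:=X_j\mathbf 1_{\{|X_j|\le\widehat M\}}$, let $V$ be their unbiased sample variance, and define
$$A_n(L):=\overline Y+\sqrt{2pV}+10\widehat Mp.\tag{4}$$
Otherwise, and for $n=0$, set $A_n(L):=+\infty$.

In step $\tau=1,\dots,\lfloor T/2\rfloor$, the algorithm selects an arm maximizing $A_n(3\log\tau)$, where $n$ counts the earlier selections of that arm. It pulls the arm twice and adds one reward to each sample. If $T$ is odd, the last pull is arbitrary.

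This follows the prose description in Genalti et al. (2024, Section 5.1). Their pseudocode writes the unprimed sample in the threshold equation, and has a smaller forced-exploration cutoff under which the root need not exist.

**Proposition 1 (Failure of the Constant 120).** *Let $\nu_1=\delta_{-0.1}$ and $\nu_2=0.4\,\delta_1+0.6\,\delta_{-1}$. This instance belongs to $\mathcal P_{\rm HT}(1,1)^2$ and satisfies Assumption 1. On it, `AdaR-UCB` has*
$$\liminf_{T\to\infty}\frac{R_T}{\log T}\ge1500,$$
*whereas the right side of (2) equals $1202.4\log(T/2)+2$.*

The discrepancy comes from one step of the original proof. From $n\ge20(u/\Delta_i^{1+\epsilon})^{1/\epsilon}L$, it infers $\Delta_i\ge20u^{\frac1{1+\epsilon}}(L/n)^{\frac\epsilon{1+\epsilon}}$. This inference needs $20^{1+1/\epsilon}$ in the premise. Repairing it turns $120$ into $120\cdot20^{1/\epsilon}$, and leaves the dependence on $u$, $\Delta_i$ and $T$ unchanged.

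## 4. Upper Confidence Bounds

### 4.1 Shrunk Mean at All Scales

Write $x^-:=\max\{-x,0\}$. For $\lambda>0$, the map
$$\phi_\lambda(x):=\frac{x}{1+2\lambda x^-}$$
leaves nonnegative rewards unchanged and shrinks negative ones into $(-\frac1{2\lambda},0)$. Given rewards $X_1,\dots,X_n$, define
$$U_n(L):=\inf_{\lambda>0}\left\{\frac1n\sum_{j=1}^n\phi_\lambda(X_j)+\frac L{n\lambda}\right\},\qquad U_0(L):=+\infty.\tag{5}$$

**Lemma 2 (Optimism at All Scales).** *Let $X_1,\dots,X_n$ be i.i.d. and integrable, with mean $\mu$, and suppose they satisfy (1). Then, for every $L\ge0$,*
$$\mathbb P\big(U_n(L)<\mu\big)\le(n+1)e^{-L}.$$

For a fixed $\lambda$, one would apply Markov's inequality to a product of $n$ independent factors of mean at most one. As $\lambda$ runs from $0$ to $\infty$, each factor rises by at most one in total. Uniformity in $\lambda$ therefore costs only the factor $n+1$.

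Since (5) is an infimum, the analysis may bound it from above using any $\lambda$, including one that depends on the unknown parameters.

**Lemma 3 (Bias at One Scale).** *Let $X\sim\nu\in\mathcal P_{\rm HT}(\epsilon,u)$ with $u>0$, and let $\Delta>0$. Set $m:=(u/\Delta)^{1/\epsilon}$ and $\lambda:=1/(4\epsilon m)$. Then*
$$\mathbb E[\phi_\lambda(X)]\le\mathbb E[X]+\frac\Delta{1+\epsilon}.$$

### 4.2 Trimmed Mean with Empirical Threshold

The next lemma is needed only for `AdaR-UCB`.

**Lemma 4 (Bounds on the `AdaR-UCB` Index).** *Let both samples be drawn from $\nu\in\mathcal P_{\rm HT}(\epsilon,u)$, with mean $\mu$. Let $L\ge1$, $p=L/n$ and $r:=u^{\frac1{1+\epsilon}}p^{\frac\epsilon{1+\epsilon}}$.*

*(i) If $\nu$ satisfies (1), then $\mathbb P(A_n(L)<\mu)\le2e^{-L}$.*

*(ii) If $16p<\mathbb P_\nu(X\ne0)$, then $\mathbb P(A_n(L)>\mu+18r)\le3e^{-L}$.*

Part (i) is the original optimism argument. Part (ii) replaces the separate analyses of the threshold, the mean and the variance. Its event includes $\{A_n(L)=+\infty\}$, so it covers forced exploration too.

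## 5. An $(\epsilon,u)$-Adaptive Approach without Threshold Estimation

### 5.1 The `Shrink-UCB` Algorithm

> **Algorithm 1: `Shrink-UCB`.** In each round $t=1,2,\dots$:
>
> 1. For every arm $i$, compute $B_i(t):=U_{N_i(t-1)}(4\log t)$ from all of its past rewards.
> 2. Pull an arm $I_t\in\arg\max_iB_i(t)$.

The algorithm is anytime and $(\epsilon,u)$-adaptive, and it does not split the sample. The objective in (5) is convex in $1/\lambda$, so each index is a one-dimensional convex minimization.

### 5.2 Regret Analysis

Throughout this subsection, $\boldsymbol\nu\in\mathcal P_{\rm HT}(\epsilon,u)^K$ satisfies Assumption 1 and $T\ge2$.

**Theorem 5 (Instance-Dependent Regret of `Shrink-UCB`).** *For every suboptimal arm $i$,*
$$\Delta_i\,\mathbb E[N_i(T)]\le\Big(\frac u{\Delta_i}\Big)^{1/\epsilon}(32\log T+8).$$
*In particular, `Shrink-UCB` satisfies (2).*

The proof needs no concentration for arm $i$. Pulling that arm advances a random walk with positive drift. Whenever the index of arm $1$ is optimistic, such a pull requires the walk to be at most $4\log T$. Taking expectations then bounds the number of pulls.

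**Theorem 6 (Instance-Dependent Regret of `AdaR-UCB`).** *For every suboptimal arm $i$,*
$$\Delta_i\,\mathbb E[N_i(T)]\le108\Big(\frac{18u}{\Delta_i}\Big)^{1/\epsilon}\log\frac T2+10\Delta_i.$$

This improves on the repaired original bound for every $\epsilon$. Genalti et al. (2024) ask whether the term $\Delta_i/q_i$ is unavoidable, and neither theorem contains it. In fact it never exceeds the leading term. Since $\mu_1\le0$, Hölder's inequality gives
$$\Delta_i\le\mathbb E_{\nu_i}|X|\le u^{\frac1{1+\epsilon}}q_i^{\frac\epsilon{1+\epsilon}},\qquad\text{hence}\qquad\frac{\Delta_i}{q_i}\le\Big(\frac u{\Delta_i}\Big)^{1/\epsilon}.\tag{6}$$

**Corollary 7 (Worst-Case Regret).** *Both algorithms satisfy (3). More precisely,*
$$R_T(\texttt{Shrink-UCB})\le\big(K(32\log T+8)\big)^{\frac\epsilon{1+\epsilon}}(uT)^{\frac1{1+\epsilon}},$$
$$R_T(\texttt{AdaR-UCB})\le45\Big(K\log\frac T2\Big)^{\frac\epsilon{1+\epsilon}}(uT)^{\frac1{1+\epsilon}}+10\sum_i\Delta_i.$$

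## 6. Conclusions

Under truncated non-positivity, adapting to $(\epsilon,u)$ does not require estimating a truncation scale. One maximal inequality makes all scales valid for the optimal arm, and one expectation at one scale controls each suboptimal arm.

Two questions are left open: (i) whether `AdaR-UCB` itself satisfies (2) with some larger constant independent of $\epsilon$, and (ii) whether Lemma 2 has an analogue under the visibility conditions of Do and Nguyen (2026).

## References

- S. Agrawal, S. Juneja and W. M. Koolen. Regret minimization in heavy-tailed bandits. *COLT*, 2021.
- S. Bubeck, N. Cesa-Bianchi and G. Lugosi. Bandits with heavy tail. *IEEE Transactions on Information Theory*, 2013.
- O. Catoni. Challenging the empirical mean and empirical variance: a deviation study. *Annales de l'IHP, Probabilités et Statistiques*, 2012.
- Y. Chen, J. Huang, Y. Dai and L. Huang. uniINF: Best-of-both-worlds algorithm for parameter-free heavy-tailed MABs. *ICLR*, 2025. arXiv:2410.03284.
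- R. B. Davies. Hypothesis testing when a nuisance parameter is present only under the alternative. *Biometrika*, 1977.
- N. T. Do and D. H. Nguyen. Visible tails: Characterizing adaptation to unknown moments in heavy-tailed bandits. arXiv:2611.12140, 2026.
- G. Genalti, L. Marsigli, N. Gatti and A. M. Metelli. $(\epsilon,u)$-adaptive regret minimization in heavy-tailed bandits. *COLT*, 2024. arXiv:2310.02975.
- G. Genalti and A. M. Metelli. Parameter-free heavy-tailed bandits. arXiv:2607.29460, 2026.
- J. Honda and A. Takemura. Non-asymptotic analysis of a new bandit algorithm for semi-bounded rewards. *JMLR*, 2015.
- J. Huang, Y. Dai and L. Huang. Adaptive best-of-both-worlds algorithm for heavy-tailed multi-armed bandits. *ICML*, 2022.
- A. Maurer and M. Pontil. Empirical Bernstein bounds and sample variance penalization. *COLT*, 2009.
- J. Ming, A. Ramdas, Y. Shen, R. Wang and I. Waudby-Smith. Combining e-values using demi-supermartingales. arXiv:2603.10329, 2026.
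- G. Neu. Explore no more: Improved high-probability regret bounds for non-stochastic bandits. *NeurIPS*, 2015.
- A. Tamás, S. Szentpéteri and B. C. Csáji. Data-driven upper confidence bounds with near-optimal regret for heavy-tailed bandits. arXiv:2406.05710, 2024.
- A. Wald. *Sequential Analysis*. Wiley, 1947.

## Appendix A. Additional Related Works

**Soft truncation.** Choosing a truncation whose exponential has a controlled mean is the method of Catoni (2012). Rational shrinkage of losses, paired with an elementary bound on the logarithm, appears in the analysis of implicit exploration by Neu (2015).

**Optimizing over a parameter.** Indices with an optimized scalar or vector parameter arise from the dual form of minimal Kullback–Leibler divergences (Honda and Takemura, 2015; Agrawal et al., 2021). Those indices use a known reward endpoint or moment bound. Ming et al. (2026) prove related maximal inequalities for combinations of independent e-values. Controlling a supremum through the expected positive part of a derivative is the idea behind Rice-type bounds (Davies, 1977).

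**Counting pulls.** Dividing a boundary by a drift to bound an expected sample size goes back to Wald (1947).

The contribution of Appendix B.1 is to combine these ideas under Assumption 1. Appendix B.2 keeps the plan of Genalti et al. (2024), which brackets $\widehat M$ and bounds the bias by Hölder's inequality, but uses lighter tools.

## Appendix B. Proofs and Derivations

### B.1 The Main Bound

**Proof of Lemma 2.** For $\lambda\ge0$, define
$$w_\lambda(x):=1-\frac{\lambda x}{1+\lambda|x|}>0,\qquad f_j(\lambda):=e^{\lambda\mu}w_\lambda(X_j),\qquad G(\lambda):=\prod_{j=1}^nf_j(\lambda).$$

*Each factor has mean at most one.* We have the identity
$$\frac x{1+\lambda|x|}=x-\int_0^\infty x\mathbf 1_{\{|x|>M\}}\frac{\lambda\,dM}{(1+\lambda M)^2}.$$
By Fubini's theorem and (1), it gives $\mathbb E[w_\lambda(X_j)]\le1-\lambda\mu\le e^{-\lambda\mu}$. Thus $\mathbb E[f_j(\lambda)]\le1$.

*The supremum has mean at most $n+1$.* Since $\mu\le0$,
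$$f_j'(\lambda)=\mu f_j(\lambda)-\frac{e^{\lambda\mu}X_j}{(1+\lambda|X_j|)^2}\le\frac{|X_j|}{(1+\lambda|X_j|)^2}=:h_j(\lambda),$$
and $\int_0^\infty h_j(\lambda)\,d\lambda\le1$. As $G(0)=1$, the product rule gives
$$\sup_{\lambda\ge0}G(\lambda)\le1+\sum_{j=1}^n\int_0^\infty h_j(\lambda)\prod_{k\ne j}f_k(\lambda)\,d\lambda.$$
By Tonelli's theorem and independence, each integral has mean at most one. Hence $\mathbb E[\sup_\lambda G(\lambda)]\le n+1$.

*Conclusion.* We have $\log w_\lambda(x)\ge1-1/w_\lambda(x)=-\lambda\phi_\lambda(x)$, so
$$\log G(\lambda)\ge\lambda\sum_{j=1}^n\big(\mu-\phi_\lambda(X_j)\big).$$
If $U_n(L)<\mu$, the right side exceeds $L$ for some $\lambda$, and so $\sup_\lambda G(\lambda)>e^L$. Markov's inequality finishes the proof. ∎

**Proof of Lemma 3.** Let $y:=x^-$. By the weighted AM–GM inequality,
$$(1+\epsilon)\,y^{1-\epsilon}m^\epsilon\le(1+\epsilon)\big((1-\epsilon)y+\epsilon m\big)\le y+2\epsilon m.$$
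Therefore
$$\phi_\lambda(x)-x=\frac{y^2}{y+2\epsilon m}\le\frac{y^{1+\epsilon}}{(1+\epsilon)m^\epsilon}.$$
Take expectations and use $u/m^\epsilon=\Delta$. ∎

**Proof of Theorem 5.** Call round $t$ *bad* if $B_1(t)<\mu_1$, and *good* otherwise. Let $F$ count the bad rounds up to $T$. Apply Lemma 2 to the first $n$ rewards of arm $1$, with a union bound over $n$:
$$\mathbb E[F]\le\sum_{t\ge2}\sum_{n=1}^{t-1}\frac{n+1}{t^4}\le\sum_{t\ge2}\frac1{t^2}\le1.$$

Fix a suboptimal arm $i$, and take $m$ and $\lambda$ from Lemma 3 with $\Delta=\Delta_i$. Define
$$S_t:=\sum_{s\le t}\mathbf 1_{\{I_s=i\}}\,\lambda\big(\mu_1-\phi_\lambda(X_s)\big).$$
Every increment is at most $1/2$, because $\mu_1\le0$ and $\lambda\phi_\lambda\ge-1/2$.

Suppose arm $i$ is pulled in a good round $t\le T$. Then $B_i(t)\ge B_1(t)\ge\mu_1$, and evaluating (5) at our $\lambda$ gives $S_{t-1}\le4\log T$. This also holds at the first pull of the arm, when $S_{t-1}=0$. After the last such round, or from the start if there is none, $S$ moves only in bad rounds. Hence
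$$S_T\le4\log T+\frac{1+F}2,\qquad\text{so}\qquad\mathbb E[S_T]\le4\log T+1.$$

On the other hand, $I_s$ is chosen before $X_s$ is drawn. Taking expectations term by term (Wald's identity) and using Lemma 3,
$$\mathbb E[S_T]=\lambda\big(\mu_1-\mathbb E_{\nu_i}[\phi_\lambda(X)]\big)\,\mathbb E[N_i(T)]\ge\frac{\lambda\epsilon\Delta_i}{1+\epsilon}\,\mathbb E[N_i(T)]\ge\frac{\Delta_i\,\mathbb E[N_i(T)]}{8m}.$$
The last two displays give $\Delta_i\mathbb E[N_i(T)]\le m(32\log T+8)$, as claimed.

Finally, (2) follows for $T\ge3$ from $32\log T+8\le120\log(T/2)$, and for $T=2$ from $R_2\le2\sum_i\Delta_i$. ∎

### B.2 The Bound for `AdaR-UCB`

**Proof of Lemma 4.** *(i)* We use Theorem 4 of Maurer and Pontil (2009). It states that, for $n\ge2$ i.i.d. variables $Z_j\in[0,1]$ with unbiased sample variance $V_Z$, with probability at least $1-\delta$,
$$\mathbb E[Z_1]\le\overline Z+\sqrt{\frac{2V_Z\log(2/\delta)}n}+\frac{7\log(2/\delta)}{3(n-1)}.$$
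Condition on the primed sample. We may assume that the index is finite, so $n>cL>2$. The $Y_j$ are then i.i.d. in $[-\widehat M,\widehat M]$, and $\mathbb E[Y_1]\ge\mu$ by (1). Rescale them to $[0,1]$, take $\delta=2e^{-L}$, and use $\frac{14}{3(n-1)}\le\frac{10}n$.

*(ii)* Let $W_1,\dots,W_n$ be i.i.d. copies of a variable $W\in[-1,1]$. Since $e^w\le1+w+w^2$ on this interval, Markov's inequality for $\exp(\sum_jW_j)$ gives
$$\overline W\le\mathbb E[W]+\mathbb E[W^2]+p\qquad\text{with probability at least }1-e^{-L}.\tag{7}$$

The function $M\mapsto\mathbb E[g_M(X)]$ is continuous and nonincreasing, with limits $\mathbb P(X\ne0)$ at zero and $0$ at infinity. Choose $0<a<b$ with $\mathbb E[g_a(X)]=16p$ and $\mathbb E[g_b(X)]=2p$. Apply (7) to $-g_a(X')/2$ and to $g_b(X')$, using $g_M^2\le g_M$. With probability at least $1-2e^{-L}$,
$$\overline{g_a(X')}\ge6p>cp>5p\ge\overline{g_b(X')}.$$
On this event more than $cL$ of the $X'_j$ are nonzero, and $a<\widehat M<b$.

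Condition on such a primed sample. Then $|Y|\le b$ and $\mathbb E[Y^2]\le b^2\,\mathbb E[g_b(X)]=2pb^2$. Moreover $\mathbb P(|X|>a)\le16p$, so Hölder's inequality gives
$$\mathbb E[Y]\le\mu+\mathbb E\big[|X|\mathbf 1_{\{|X|>a\}}\big]\le\mu+u^{\frac1{1+\epsilon}}(16p)^{\frac\epsilon{1+\epsilon}}\le\mu+4r.$$
Since $V\le2\overline{Y^2}$, AM–GM gives $\sqrt{2pV}\le\overline{Y^2}/b+bp$. The whole index is therefore controlled by one average:
$$A_n(L)\le2b\overline W+11bp,\qquad W:=\frac12\Big(\frac Yb+\frac{Y^2}{b^2}\Big).$$
Here $|W|\le|Y|/b\le1$, so $\mathbb E[W^2]\le2p$. Also $2b\,\mathbb E[W]\le\mu+4r+2bp$. A third use of (7) yields $A_n(L)\le\mu+4r+19bp$.

Finally, $2p=\mathbb E[g_b(X)]\le u/b^{1+\epsilon}$ gives $bp\le r/\sqrt2$, and $4+19/\sqrt2<18$. ∎

**Proof of Theorem 6.** Let $n_i:=3u^{1/\epsilon}(18/\Delta_i)^{1+1/\epsilon}\log(T/2)$. Arm $i$ is selected at most $n_i+1$ times while its sample size is at most $n_i$.

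Now take a step $2\le\tau\le T/2$ and a sample size $n>n_i$, and put $L=3\log\tau$. Then $p<(\Delta_i/18)^{1+1/\epsilon}u^{-1/\epsilon}$. This gives $18r<\Delta_i$ and, by (6), $16p<q_i$.

To select arm $i$ at such a step, either the index of arm $1$ must be below $\mu_1$, or that of arm $i$ must be at least $\mu_1>\mu_i+18r$. By Lemma 4 and a union bound over the sample size of each arm, this has probability at most $\tau(2+3)\tau^{-3}$.

Counting two pulls per selection and one possible final pull,
$$\mathbb E[N_i(T)]\le2\Big(n_i+1+5\sum_{\tau\ge2}\tau^{-2}\Big)+1\le2n_i+10.$$
Multiplying by $\Delta_i$ proves the claim. ∎

### B.3 Worst-Case Bounds

**Proof of Corollary 7.** Suppose that numbers $x_i\ge0$, indexed by the suboptimal arms, satisfy $\sum_ix_i\le T$ and $\Delta_ix_i\le\ell(v/\Delta_i)^{1/\epsilon}$. Then $(\Delta_ix_i)^{1+\epsilon}\le\ell^\epsilon vx_i$, and concavity gives
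$$\sum_i\Delta_ix_i\le(K\ell)^{\frac\epsilon{1+\epsilon}}(vT)^{\frac1{1+\epsilon}}.$$

For `Shrink-UCB`, take $x_i=\mathbb E[N_i(T)]$, $\ell=32\log T+8$ and $v=u$. This implies (3) for $T\ge3$, since $\ell\le120\log(T/2)$ and $\sqrt{120}<46$. For $T=2$, use $R_2\le2\sum_i\Delta_i$.

For `AdaR-UCB`, take $x_i=\max\{\mathbb E[N_i(T)]-10,0\}$, $\ell=108\log(T/2)$ and $v=18u$. The numerical factor is $18\cdot6^{\epsilon/(1+\epsilon)}\le18\sqrt6<45$. ∎

### B.4 The Negative Result

**Proof of Proposition 1.** Suppose all rewards of an arm have the same absolute value $x>0$. Its index is finite exactly when $n>cL$. In that case $\widehat M=x\sqrt{n/(cL)}>x$, so nothing is trimmed and
$$A_n(L)=\overline X+\Big(\sqrt{2V}+\frac{10x}{\sqrt c}\Big)\sqrt{\frac Ln}.\tag{8}$$
For arm $2$, almost surely $\overline X\to-0.2$ and $V\to0.96$ as $n\to\infty$. Fix such an outcome, and note that $\sqrt{1.92}+10/\sqrt c>5.5$.

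Let $k(H)$ count the selections of arm $2$ in the first $H$ steps. Suppose that $k(H)\le7500\log(H/2)$ along a sequence $H\to\infty$. Let $\tau\le H$ be the last step that selects arm $1$.

For large $H$ in this sequence, both $\tau$ and the sample size of arm $1$ at step $\tau$ are at least $H/2$. By (8), the index of arm $1$ at step $\tau$ tends to $-0.1$.

The index of arm $2$ at that step is no larger, so it is finite. Its sample size $n$ therefore satisfies $cL<n\le2500L$, where $L=3\log\tau\to\infty$. By (8), this index has lower limit at least $-0.2+5.5/50=-0.09$, a contradiction.

Thus, almost surely, $k(H)>7500\log(H/2)$ for all large $H$. Each selection of arm $2$ costs $2\Delta_2=0.2$, so Fatou's lemma gives $\liminf_{T\to\infty}R_T/\log T\ge1500$. ∎
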